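# Two replicates to identify, four to compute: higher-order graphical models with non-degenerate latent effects

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Replicates are usually collected to gain identifiability or precision. We show that they can also decide whether a high-dimensional problem is computationally tractable. We study graphical models for $p$ finite-valued variables with interactions of arbitrary order, in which latent variables add a subject-specific effect to each observed variable. The degree $d$, the interactions and the latent effects are bounded, the edge strengths are bounded below, and each latent effect is non-degenerate given the others. With one replicate per subject, the graph is not identifiable. With two or three, $O(\log p)$ subjects determine it, but in the worst case finding it is at least as hard as learning sparse parities with noise, and statistical query algorithms need order $p^{d+1}$ queries. With four, a new algorithm finds it from $O(\log p)$ subjects in time $O(p^2\log^2p)$, with constants that are doubly exponential in $d$. The problem is also parity-hard when there are no latent variables, so replicated latent variables make it easier. With more replicates, the algorithm needs only the optimal total number of observations, up to a constant factor.

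*Some key words*: Computational threshold; Experimental design; Latent variable; Markov random field; Noisy parity; Statistical query.

## 1. INTRODUCTION

The number of replicates in an experiment is normally chosen on statistical grounds. Tan et al. (2016) carried this reasoning into high dimensions. They showed that two replicates per subject remove latent variables from a pairwise graphical model, provided that the latent variables do not change between replicates. Here we show that there is a second, computational reason to collect replicates, and that it calls for four of them.

For pairwise discrete models of bounded degree, the graph can be learned in time nearly quadratic in the number of variables $p$ (Bresler, 2015; Klivans & Meka, 2017). For interactions of order $t$, the known algorithms take time $p^{\Theta(t)}$ (Klivans & Meka, 2017; Hamilton et al., 2017). This is believed to be unavoidable, because a single interaction can encode a sparse parity with noise (Bresler et al., 2014; Klivans & Meka, 2017). Gaitonde et al. (2025) avoid the barrier when a trajectory of Glauber dynamics is observed, one update of a single variable at a time.

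Latent variables are generally regarded as a further obstacle. Existing methods remove them by means of low rank, replication or a mixture structure (Chandrasekaran et al., 2012; Anandkumar et al., 2012; Jin et al., 2020; Sood & Shah, 2026). Marginalizing over them creates higher-order interactions, and with these the parity barrier (Bresler et al., 2018).

In this paper, we allow interactions of any order among finite-valued variables, in a bounded model of degree at most $d$. We assume that each variable has a latent effect that is non-degenerate given the other effects. The joint law of the effects is otherwise arbitrary and is unknown. For fixed degree and edge strength, our worst-case results for $R$ replicates per subject are as follows.

| Replicates | Subjects | Computation |
|---|---|---|
| $R=1$ | graph not identifiable | |
| $R=2,3$ | $O(\log p)$ | at least as hard as $d$-sparse parity with noise |
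| $R\ge4$ | $O(\log p)$ | $O(p^2\log^2p)$ operations for fixed $R$ |

We also show that the non-degeneracy condition is exactly what efficient statistical query algorithms need when the effects are bounded, independent and identically distributed.

Several ideas come from earlier work. That a change of bias can expose a parity is known for learning Boolean functions under smoothed or multiple product distributions (Kalai et al., 2009; Arpe & Mossel, 2010), and under smoothed Markov random fields (Chandrasekaran & Klivans, 2025). There, each perturbed distribution can be sampled as often as needed, whereas we see each only four times. Our four-sample statistic is of the kind used by Canonne et al. (2018) for testing conditional independence. That conditioning on a few variables weakens most correlations is the pinning lemma of Montanari (2008) and Raghavendra & Tan (2012). Its entropy proof does not apply here, because four replicates only let us condition on their agreement, which distorts the distribution. We prove a pinning lemma for the distorted distribution and combine it with the reweighting scheme of Clarkson (1995).

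## 2. A MODEL FOR HIGHER-ORDER LATENT VARIABLE GRAPHICAL MODELS

### 2·1. *Review of the pairwise model with replicates*

In the model of Tan et al. (2016), the observed variables have conditional density proportional to
$$
\exp\Big\{\sum_{j<k}\beta_{jk}x_jx_k+\sum_jf_j(x_j)+\sum_jx_j\beta_{j,H}^{\mathrm T}H\Big\},\tag{1}
$$
given a latent vector $H$ that is shared by the replicates of a subject. Exchanging the $j$th variable between two replicates leaves the last two sums unchanged. The odds of such an exchange therefore give a logistic regression for the $\beta_{jk}$ that is free of $H$. With interactions of order $t$, this regression would have order $p^{t-1}$ terms.

### 2·2. *Nonparametric graphical models with latent effects*

Let $\mathcal X$ be a set with $q\ge2$ elements, and let $U=\{U_j(a):j=1,\ldots,p;\ a\in\mathcal X\}$ be an unobserved random array.

DEFINITION 1. *A random vector $X\in\mathcal X^p$ follows a graphical model with latent effects $U$ if, for some function $\Psi:\mathcal X^p\to\mathbb R$, its conditional distribution given $U$ is*
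$$
P_U(x)\propto\exp\Big\{\Psi(x)+\sum_{j=1}^pU_j(x_j)\Big\}.\tag{2}
$$

Both $\Psi$ and the law of $U$ are unknown. Listing the $j$th and $k$th arguments of $\Psi$ first, define the strength of the pair $(j,k)$ by
$$
\theta_{jk}=\max_{a,a',b,b',x}\big|\Psi(a,b,x)-\Psi(a',b,x)-\Psi(a,b',x)+\Psi(a',b',x)\big|.
$$
The graph joins $j$ and $k$ if $\theta_{jk}>0$, that is, if $X_j$ and $X_k$ are dependent given $U$ and the other observed variables. We write $N_j$ for the set of neighbours of $j$.

*Example* 1. For finite-valued variables, (1) is the case of (2) in which $\Psi$ is pairwise and $U_j(a)=a\beta_{j,H}^{\mathrm T}H$.

*Example* 2. Add to (1) further latent variables that interact only with observed variables and are drawn afresh for every replicate. This violates Assumption 1 of Tan et al. (2016). Summing out each new variable adds to $\Psi$ an interaction among all of its neighbours, so (2) still holds. Restricted Boltzmann machines with subject-specific visible biases are of this form.

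We make three assumptions.

*Assumption* 1. The $n$ subjects are independent and identically distributed. Given its effects $U$, the $R$ replicates $X^1,\ldots,X^R$ of a subject are independent draws from $P_U$.

*Assumption* 2. Every node has at most $d$ neighbours, where $d\ge1$. Changing one argument changes $\Psi$ by at most $\Lambda$, and $|U_j(a)|\le\Lambda$. Every edge has $\theta_{jk}\ge\theta$, where $0<\theta\le2\Lambda$.

*Assumption* 3. Let $Y_j\in\mathbb R^q$ have entries $\exp\{U_j(a)\}$. For some $\sigma\in(0,1]$ and all $j$, the smallest eigenvalue of $E(Y_jY_j^{\mathrm T}\mid U_{-j})$ is almost surely at least $\sigma$.

For binary variables, Assumption 3 amounts to a lower bound on the conditional variance of $U_j(1)-U_j(0)$. In Example 1, it holds if $\beta_{j,H}^{\mathrm T}H$ is an arbitrary bounded confounder plus an independent random intercept, the intercepts being drawn independently from a fixed bounded law with at least $q$ support points. It fails if all the effects are generated by a few common factors.

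### 2·3. *From four replicates to a measure of dependence*

For a set of nodes $S$ and $z\in\mathcal X^S$, let $C_{jk}(z,U)$ be the $q\times q$ matrix with entries
$$
P_U(X_j=a,X_k=b\mid X_S=z)-P_U(X_j=a\mid X_S=z)P_U(X_k=b\mid X_S=z).
$$
With $\|\cdot\|$ denoting the Frobenius norm, define
$$
Z(S)=E\sum_zP_U(X_S=z)^4,\qquad J(j,k\mid S)=\frac1{Z(S)}E\sum_zP_U(X_S=z)^4\|C_{jk}(z,U)\|^2.\tag{3}
$$
Thus $Z(S)$ is the probability that the first four replicates of a subject agree on $S$. Let $\hat Z(S)$ be the proportion of subjects for which they do.

Suppose that $R\ge4$. Arrange the replicates of a subject into two groups, each consisting of $\lfloor R/4\rfloor$ pairs, with no replicate used twice. Let $e(a)\in\mathbb R^q$ be the indicator vector of $a$. For a pair $(X,X')$, put
$$
D(z)=\tfrac12\,1(X_S=X'_S=z)\{e(X_j)-e(X'_j)\}\{e(X_k)-e(X'_k)\}^{\mathrm T}.
$$
Let $\bar D_1(z)$ and $\bar D_2(z)$ be the averages over the two groups, and let $W=\sum_z\mathrm{tr}\{\bar D_1(z)^{\mathrm T}\bar D_2(z)\}$.

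PROPOSITION 1. *Under Assumption* 1*, for distinct $j,k\notin S$, we have $E(W)=Z(S)J(j,k\mid S)$. If $N_j\subseteq S$, then $J(j,k\mid S)=0$ whatever the law of $U$.*

We let $\hat J(j,k\mid S)$ be the average of $W$ over subjects, divided by $\hat Z(S)$. Ratios with a zero denominator are set to zero.

### 2·4. *Neighbourhood selection by pinning and reweighting*

For a probability vector $\nu$ on the nodes, let
$$
\Phi_\nu(S)=\sum_k\nu_kZ(S\cup\{k\})/Z(S).
$$
This is the expected weight of the nodes on which four replicates agree, given that they agree on $S$. Define $\hat\Phi_\nu(S)\in[0,1]$ in the same way from $\hat Z$. The algorithm uses the constants
$$
\kappa=\frac{e^{-3\Lambda}}q,\qquad\gamma=\frac{\sigma^d\kappa^{13d+4}}{16d^2},\qquad\gamma'=\frac\gamma{10d^2},\qquad\epsilon=\Big(\frac{\kappa^2\gamma\gamma'}{16d^3}\Big)^2.\tag{4}
$$

*Algorithm* 1. Estimation of $N_j$.

1. Set $w_k=1$ for $k\ne j$, and $w_j=0$.
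2. Set $\nu=w/\sum_kw_k$ and $S=\emptyset$. While some $k\ne j$ has $\hat\Phi_\nu(S\cup\{k\})\ge\hat\Phi_\nu(S)+\epsilon/2$, add the first such $k$ to $S$.
3. Compute $\hat J(j,k\mid S)$ for all $k\notin S\cup\{j\}$. Let $\hat J^*$ be the largest value, or zero if there is none.
4. If $\hat J^*>\gamma\theta^2/2$, double $w_k$ for every $k$ with $\hat J(j,k\mid S)\ge\gamma'\hat J^*$, and return to Step 2. Abort if this happens more than $6d\log p$ times.
5. Otherwise, output $\{k\in S:\hat J(j,k\mid S\setminus\{k\})>\gamma\theta^2/2\}$.

The latent effects ensure that, until $S$ contains $N_j$, some neighbour is among the nodes doubled in Step 4. Many non-neighbours may be doubled too, since we do not assume decay of correlations. Step 2 chooses $S$ so that their total weight is small.

## 3. THEORETICAL RESULTS

### 3·1. *Notation*

Let $\mathcal M(q,d,\Lambda,\sigma,\theta)$ be the class of models that satisfy Assumptions 1–3, with $p\ge2$. The letters $c$ and $C$ denote positive constants that depend only on $(q,d,\Lambda,\sigma)$ and may change from line to line. Time is counted in arithmetic operations. Proofs are in the Supplementary Material.

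### 3·2. *Graph recovery*

Our main result places no restriction on the order of the interactions.

THEOREM 1. *Suppose that Assumptions* 1–3 *hold, that $R\ge4$, and that $0<\alpha<1$. If*
$$
n\ge C\Big\{1+\frac1{(R\theta^2)^2}\Big\}\log(p/\alpha),\tag{5}
$$
*then, with probability at least $1-\alpha$, Algorithm* 1 *outputs $N_j$ for every $j$. The total running time is at most $CnRp^2\log p$.*

The constant is doubly exponential in $d$, as in Bresler (2015), but the exponent of $p$ does not depend on $d$.

*Remark* 1. For $\theta\le1$, the total number of observations required by (5) is smallest when $R$ is of order $\theta^{-2}$, and is then $C\theta^{-2}\log p$ for fixed $\alpha$. Any method, however slow, needs order $\theta^{-2}\log p$ observations in $\mathcal M(2,d,1,1/3,\theta)$; see § S4·2.

If computation is ignored, two replicates suffice. The next result combines the exchange argument of Tan et al. (2016) with the exhaustive search of Bresler et al. (2013).

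THEOREM 2. *Suppose that Assumptions* 1 *and* 2 *hold and that $R\ge2$. If $n\ge C\theta^{-2}\log(p/\alpha)$, the graph can be recovered with probability at least $1-\alpha$ in time $Cnp^{2d+1}$.*

### 3·3. *Lower bounds*

For $y\in\{-1,1\}^p$, let $\chi_K(y)=\prod_{j\in K}y_j$. In the $d$-sparse parity problem with bias $\eta$, one observes independent draws from $2^{-p}\{1+\eta\chi_K(y)\}$ and must find $K$. The set $K$ consists of the label coordinate $p$ and $d$ unknown coordinates. For fixed $\eta\in(0,1)$, this is widely conjectured to take time $p^{\Omega(d)}$; see Klivans & Meka (2017).

THEOREM 3. *Let $p\ge d+1$ and $\theta\le16^{-d-1}$, and consider $\mathcal M(2,d,1,1/3,\theta)$.*

(i) *If $R=1$, two models in the class have different graphs and give the same distribution of the data.*

(ii) *Suppose that an algorithm recovers the graph of every model in the class from $n$ subjects with $R\le3$, in time $t$ and with probability at least $1-\alpha$. Then $d$-sparse parity with any known bias $\eta\ge\theta$ can be solved from $n$ draws, in time $t+O(np)$ and with the same probability.*

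For a broad class of algorithms, no conjecture is needed. A statistical query algorithm with tolerance $\xi$ submits functions $f$ of one subject's replicates, with $|f|\le1$, and receives arbitrary numbers within $\xi$ of $E(f)$ (Kearns, 1998). For $R=4$, Algorithm 1 can be run in this way, with $Cp^2\log p$ queries of tolerance $c\theta^2$; see § S5·3.

THEOREM 4. *Let $p\ge d+5$. In each of the following cases, a statistical query algorithm with tolerance $\xi$ that recovers the graph of every model in the class with probability at least $2/3$ needs at least $\xi^2\binom p{d+1}/8$ queries.*

(i) *The class is $\mathcal M(2,d,1,1/3,\theta)$ with $\theta\le16^{-d-1}$, and $R\le3$.*

(ii) *The class is $\mathcal M(2,d,1,1/3,\theta)$, $R$ is arbitrary, and $R\theta^2\le\xi\le1$.*

(iii) *The effects $U_1,\ldots,U_p$ are independent draws from a given law, bounded by $\Lambda\ge2$, for which $E(Y_jY_j^{\mathrm T})$ is singular. Here $R$ is arbitrary, and the class contains every $\Psi$ that satisfies Assumption* 2 *for a sufficiently small $\theta$ not depending on $p$.*

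Part (i) gives an unconditional separation between three and four replicates for statistical query algorithms. Tolerance $\xi$ is customarily equated with about $\xi^{-2}$ subjects, and on that reading part (ii) matches the factor $(R\theta^2)^{-2}$ in (5). Part (iii) and Theorem 1 together cover every bounded law for independent and identically distributed effects. The case $U=0$ of part (iii) is the usual barrier without latent variables.

## 4. DISCUSSION

Variation between subjects acts as an uncontrolled intervention on every variable, and turns a higher-order interaction into pairwise dependence within subjects. The sign of that dependence varies between subjects. Four replicates allow its square to be estimated, whereas with three the law of the latent effects can cancel every trace of it in low-dimensional margins.

The results have limits. The constants in (4) are too conservative for practical use. The variables are finite-valued, and Assumption 3 excludes purely low-rank confounding. The hard models in Theorem 3 have dependent latent effects, so fewer than four replicates may suffice when the effects are known to be independent.

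---

# Supplementary material

## S1. LIST OF NOTATION

For $j\notin S$, let $\theta_j(S)=\max_{k\in N_j\setminus S}\theta_{jk}$, with $\theta_j(S)=0$ if $N_j\subseteq S$. Let $T=\lfloor2/\epsilon\rfloor$.

Let $\mathcal A_S$ be the event that the first four replicates agree on $S$, and let $z$ be their common value. Given $\mathcal A_S$, the pair $(z,U)$ has weight proportional to $P_U(X_S=z)^4$ relative to counting measure and the law of $U$. Hence $J(j,k\mid S)=E(\|C_{jk}\|^2\mid\mathcal A_S)$. Given also $(z,U)$, the four replicates are independent draws from $P_U(\cdot\mid X_S=z)$.

By Assumption 2, each value of $X_j$ has probability at least $\kappa$ given $X_{-j}$ and $U$. Thus, for disjoint sets $B$ and $S$ and any effects bounded by $\Lambda$,
$$
P_U(X_B=x\mid X_S=z)\ge\kappa^{|B|}.\tag{S1}
$$

## S2. PROOF OF PROPOSITION 1

Given $U$ and $X_S=X'_S=z$, the vectors $X$ and $X'$ are independent and identically distributed. Therefore
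$$
E\{D(z)\mid U\}=P_U(X_S=z)^2C_{jk}(z,U).
$$
The two groups are independent given $U$, which proves the first claim. The law of $X_j$ given $(X_{-j},U)$ depends on $X_{-j}$ only through $X_{N_j}$. So $C_{jk}=0$ when $N_j\subseteq S$. □

## S3. PROOF OF THEOREMS 1 AND 2

### S3·1. *Some technical lemmas*

The following lemmas hold under Assumptions 1–3 and are proved in § S5. It is essential that the constants in the first two do not depend on $|S|$.

LEMMA S1. *If $j\notin S$ and $N_j\not\subseteq S$, then some $k\in N_j\setminus S$ has $J(j,k\mid S)\ge\gamma\theta_j(S)^2$.*

LEMMA S2. *Let $j\notin S$.*

(i) *For all $k\notin S\cup\{j\}$, $z$ and $U$, we have $\|C_{jk}(z,U)\|^2\le4d^2\theta_j(S)^2$.*

(ii) *If $\nu_j=0$ and $\Phi_\nu(S\cup\{k\})\le\Phi_\nu(S)+\epsilon$ for all $k\ne j$, then*
$$
\sum_{k\notin S\cup\{j\}}\nu_kJ(j,k\mid S)\le4d^2\kappa^{-2}\epsilon^{1/2}\theta_j(S)^2.
$$

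LEMMA S3. *Suppose that $R\ge4$ and that* (5) *holds. With probability at least $1-\alpha$, simultaneously for all $\nu$, all $S$ with $|S|\le T+1$, and all distinct $j,k\notin S$,*
$$
|\hat\Phi_\nu(S)-\Phi_\nu(S)|\le\frac\epsilon4,\qquad|\hat J(j,k\mid S)-J(j,k\mid S)|\le\frac{\gamma\gamma'}4\max\{\theta_j(S),\theta\}^2.\tag{S2}
$$

### S3·2. *Proof of Theorem* 1

We work on the event (S2) and fix $j$. Since $\hat\Phi_\nu\in[0,1]$, Step 2 ends with $|S|\le T$. By its stopping rule and (S2), the resulting $S$ satisfies the condition of Lemma S2(ii).

Suppose first that $N_j\subseteq S$. By Proposition 1 and (S2), $\hat J^*\le\gamma\gamma'\theta^2/4$, so the algorithm moves to Step 5. If $k\in S\setminus N_j$, the same bound holds for $\hat J(j,k\mid S\setminus\{k\})$. If $k\in N_j$, it is the only neighbour outside $S\setminus\{k\}$, and Lemma S1 gives $\hat J(j,k\mid S\setminus\{k\})\ge3\gamma\theta^2/4$. The output is therefore $N_j$.

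Suppose instead that $N_j\not\subseteq S$, and put $\vartheta=\theta_j(S)\ge\theta$. By Lemmas S1 and S2(i) and by (S2), some neighbour $k_0\notin S$ satisfies
$$
3\gamma\vartheta^2/4\le\hat J(j,k_0\mid S)\le\hat J^*\le5d^2\vartheta^2.
$$
Hence Step 4 is carried out. Let $V$ be the set of nodes that it doubles. Since $\gamma'\hat J^*\le\gamma\vartheta^2/2$, we have $k_0\in V$. Every $k\in V$ satisfies
$$
J(j,k\mid S)\ge\gamma'\hat J^*-\gamma\gamma'\vartheta^2/4\ge\gamma\gamma'\vartheta^2/2.
$$
Lemma S2(ii) and (4) now give
$$
\sum_{k\in V}\nu_k\le\frac{8d^2\epsilon^{1/2}}{\kappa^2\gamma\gamma'}=\frac1{2d}.
$$

After $s$ doubling steps, the total weight is at most $p\exp\{s/(2d)\}$. Each step doubles one of at most $d$ neighbours, so some neighbour has weight at least $2^{s/d}$. It follows that
$$
s\le\frac{d\log p}{\log2-1/2}<6d\log p.
$$
Thus the algorithm reaches a set $S\supseteq N_j$ without aborting.

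It remains to count operations. At the start of Step 2, compute for each subject the $\nu$-weight of the nodes on which its first four replicates agree, at total cost $O(np)$. Each value of $\hat\Phi_\nu$ then costs at most $Cn$, and each value of $\hat J$ costs at most $CnR$. One pass through Steps 2–5 costs at most $CnRp$, and there are at most $C\log p$ passes for each of $p$ nodes. □

### S3·3. *Proof of Theorem* 2

For distinct $j,k\notin S$, write $P_U(a,b,z)=P_U(X_j=a,X_k=b,X_S=z)$ and put
$$
Q=E\{P_U(a,b,z)P_U(a',b',z)-P_U(a',b,z)P_U(a,b',z)\}.
$$
This is the difference between the probabilities of two events concerning two replicates. Let $Q_{jk}(S)$ be its largest absolute value over $(a,a',b,b',z)$.

If $S\supseteq N_j\setminus\{k\}$, the logarithm of the ratio of the two products is the corresponding mixed difference of $\Psi$, which is free of $U$. So $Q_{jk}(S)=0$ for a non-edge. For an edge, with $|S|\le2d-1$, (S1) gives
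$$
Q_{jk}(S)\ge\delta:=(1-e^{-\theta})\kappa^{4d+2}\ge c\theta.
$$

Consider $\min_M\max_{M'}Q_{jk}(M\cup M')$, over sets avoiding $j$ and $k$ with $|M|\le d$ and $|M'|\le d-1$. For a non-edge it is zero, as is seen by taking $M=N_j$. For an edge it is at least $\delta$, as is seen by taking $M'=N_j\setminus\{k\}$. At most $Cp^{2d+1}$ quantities $Q$ are involved. By Hoeffding's inequality, their empirical versions are all within $\delta/3$ of them with probability at least $1-\alpha$. Thresholding at $\delta/2$ then recovers the graph. □

## S4. PROOF OF THEOREMS 3 AND 4

### S4·1. *Proof of Theorem* 3

Let $\mathcal X=\{-1,1\}$, $|K|=d+1$ and $\Psi=\theta\chi_K/4$. The graph is the clique on $K$, and each edge has strength $\theta$. Let $U_j(a)=a\tanh^{-1}(m_j)$ with $|m_j|\le2/3$. Then Assumption 2 holds with $\Lambda=1$ whenever $\theta\le1$. With $\tau=\tanh(\theta/4)$ and $M=\prod_{j\in K}m_j$,
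$$
P_U(x)=\frac{1+\tau\chi_K(x)}{1+\tau M}\prod_{j=1}^p\frac{1+m_jx_j}2.\tag{S3}
$$
If $m_j$ takes each of the values $\pm m$ with conditional probability at least $\pi_0$ given the other effects, then direct calculation shows that the smallest eigenvalue in Assumption 3 is at least
$$
4\pi_0m^2/(1-m^2).\tag{S4}
$$

Let $\mu$ be uniform on $\{\pm1/3,\pm2/3\}$, with second moment $\rho=5/18$. For $R\in\{1,3\}$ and an odd function $g$ with $|g|\le16$, give $(m_1,\ldots,m_p)$ a density proportional to
$$
(1+\tau M)^R\Big\{1-\tau\prod_{j\in K}g(m_j)\Big\}\tag{S5}
$$
with respect to $\mu^{\otimes p}$. Since $\tau\le16^{-d-1}/4$, this function is positive and varies by a factor of less than two. So (S4) applies with $m=2/3$ and $\pi_0=1/8$, and Assumption 3 holds with $\sigma=1/3$. The first factor in (S5) cancels the denominators in (S3) for $R$ replicates.

*Part* (i). Take $R=1$ and $g(m)=m/\rho$. Then $E_\mu(1+mx)=1$ and $E_\mu\{g(m)(1+mx)\}=x$. The law of $X$ is therefore proportional to $(1+\tau\chi_K)(1-\tau\chi_K)=1-\tau^2$, so it is uniform. The model with $\Psi=0$ and latent law $\mu^{\otimes p}$ also gives the uniform law, and its graph is empty.

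*Part* (ii). It suffices to treat $R=3$. Take $g(1/3)=-142/9$ and $g(2/3)=157/18$, so that
$$
E_\mu\{mg(m)\}=\rho,\qquad E_\mu\{m^3g(m)\}=1.
$$
For $x^1,x^2,x^3\in\{-1,1\}$, let $\varphi=\{1+\rho(x^1x^2+x^1x^3+x^2x^3)\}/8$. Expanding the products gives
$$
E_\mu\prod_{r=1}^3\frac{1+mx^r}2=\varphi,\qquad E_\mu\Big\{g(m)\prod_{r=1}^3\frac{1+mx^r}2\Big\}=x^1x^2x^3\varphi.
$$
Let $P_0$ be the law under which the $p$ triples $(X_j^1,X_j^2,X_j^3)$ are independent with law $\varphi$. Write $\chi_r=\chi_K(X^r)$. The density of the three replicates with respect to $P_0$ is proportional to
$$
(1-\tau\chi_1\chi_2\chi_3)\prod_{r=1}^3(1+\tau\chi_r)=1-\tau^4+(\tau-\tau^3)(\chi_1+\chi_2+\chi_3-\chi_1\chi_2\chi_3).
$$
Reversing the signs of all three replicates at one node preserves $P_0$. If the node lies in $K$, this reverses the sign of the last bracket, which therefore has mean zero. The density is thus exactly
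$$
1+\frac{\eta_0}4(\chi_1+\chi_2+\chi_3-\chi_1\chi_2\chi_3),\qquad\eta_0=\frac{4\tau}{1+\tau^2}\le\theta.\tag{S6}
$$

We now generate a subject with density (S6) from one draw $y$ of the parity problem, without knowing $K$. First reduce the bias to $\eta_0$ by reversing $y_p$ with probability $(1-\eta_0/\eta)/2$. Draw three replicates from $P_0$, and draw $r$ uniformly from $\{1,2,3,4\}$. At each node $j$, either keep or reverse the whole triple, according to the following rule.

- If $r\le3$, make $X_j^r=y_j$.
- If $r=4$, make $X_j^1X_j^2X_j^3=y_j$ for $j<p$, and $X_p^1X_p^2X_p^3=-y_p$.

Were $y$ uniform, the output would have law $P_0$. Moreover, $y$ is a function of the output and $r$. So the output has density $1+\eta_0\chi_r$ when $r\le3$, and $1-\eta_0\chi_1\chi_2\chi_3$ when $r=4$. Averaging over $r$ gives (S6). This takes $O(p)$ operations per subject, and the graph reveals $K$. □

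### S4·2. *Proof of Theorem* 4 *and Remark* 1

We use the orthogonality argument of Blum et al. (1994). Let $K$ range over the $L=\binom p{d+1}\ge6$ sets of size $d+1$. Suppose that we have models whose graphs are the cliques on these sets, with densities $1+A_K+B_K$ relative to a law $P_0$. Suppose also that the $A_K$ are mutually orthogonal in $L^2(P_0)$, and that
$$
E_0(A_K^2)\le1,\qquad E_0|B_K|\le\xi/2.
$$

Let the oracle answer $E_0(f)$ whenever that answer is admissible. It is inadmissible for $K$ only if $|E_0(fA_K)|>\xi/2$. By Bessel's inequality, this happens for at most $4/\xi^2$ sets $K$. Fix the internal randomness of an algorithm that makes at most $s$ queries. It then receives the same answers, and returns the same graph, for all but $4s/\xi^2$ sets. Its average probability of success is at most $(1+4s/\xi^2)/L$. For this to reach $2/3$, we need $s\ge\xi^2L/8$. It remains to construct the models.

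*Part* (i). Use (S6), with $B_K=0$; the bracket there has absolute value two. If $K\ne K'$, reversing all replicates at a node of $K\setminus K'$ changes the sign of $A_K$ and fixes $A_{K'}$. This proves orthogonality.

*Part* (ii). Use (S3) with the $m_j$ independent and uniform on $\{\pm1/2\}$. Assumption 3 holds by (S4). We may let the queries depend on $U$ as well. Let $P_0$ be the joint law of $U$ and the replicates when $\Psi=0$. The density is $\prod_r(1+\zeta_r)$, where
$$
\zeta_r=\tau(\chi_r-M)/(1+\tau M).
$$
Under $P_0$ and given $U$, the $\zeta_r$ are independent, with mean zero and variance $v\le2\tau^2\le\theta^2/8$. Put
$$
A_K=\tau\sum_r(\chi_r-M),\qquad B_K=-\tau M\sum_r\zeta_r+\sum_{I\subseteq\{1,\ldots,R\}:\,|I|\ge2}\ \prod_{r\in I}\zeta_r.
$$
Reversing $m_j$ together with all replicates of $X_j$ proves orthogonality as before, and $E_0(A_K^2)\le R\tau^2\le1$. Since $Rv\le1$ and $|M|\le1/4$,
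$$
E_0(B_K^2\mid U)=\tau^2M^2Rv+(1+v)^R-1-Rv\le5R^2\tau^4.
$$
Hence $E_0|B_K|\le5^{1/2}R\theta^2/16\le\xi/2$.

*Part* (iii). There is a vector $h\in\mathbb R^q$ with $\max_a|h(a)|=1$ and $h^{\mathrm T}Y_j=0$ almost surely. Take
$$
\Psi(x)=\log\Big\{1+\tau\prod_{j\in K}h(x_j)\Big\},\qquad\tau=(4R)^{-1/2}.
$$
The range of $\Psi$ has length at most $\log3$. Since $Y_j$ is positive, $h$ takes both signs. So every pair in $K$ has the same positive strength, which does not depend on $p$.

Let $P_0$ correspond to $\Psi=0$. Under $P_0$ and given $U$, the variables $h(X_j^r)$ are independent with mean zero. The density is therefore
$$
1+A_K=\prod_r\Big\{1+\tau\prod_{j\in K}h(X_j^r)\Big\}.
$$
Every term in the expansion of $A_K$ has a factor of conditional mean zero at each node of $K$, which gives orthogonality. Finally, $E_0(A_K^2)\le(1+\tau^2)^R-1\le1$. □

For Remark 1, use the models of part (ii) with $|K|=2$. For the whole sample, the Kullback–Leibler divergence of each from $P_0$ is at most $nR\,E(v)\le nR\theta^2/8$. By Fano's inequality, an error probability of at most $1/2$ requires
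$$
nR\theta^2/8\ge\tfrac12\log\binom p2-\log2.
$$

## S5. PROOF OF THE LEMMAS IN § S3

### S5·1. *Proof of Lemma* S1

Let $B=N_j\setminus S=\{l_1,\ldots,l_s\}$, $S_1=S\cap N_j$, $S_0=S\setminus N_j$ and $\vartheta=\theta_j(S)$. Choose a configuration of the neighbours at which $\vartheta$ is attained, and let $z_1$ be its restriction to $S_1$. Fix $U_{-B}$ and any $z_0\in\mathcal X^{S_0}$, and put $z=(z_0,z_1)$.

For two values $x',x''$ of $X_B$, one of the conditional log-odds of $X_j$ differs by $\vartheta$. Hence, for some $a$, the function
$$
g(x)=P_U(X_j=a\mid X_B=x,X_S=z)
$$
satisfies $|\log g(x')-\log g(x'')|\ge\vartheta/2$. By (S1),
$$
|g(x')-g(x'')|\ge\kappa\vartheta/2.\tag{S7}
$$
The function $g$ does not depend on $U_B$.

Let $f(u)$ be the value of $P_U(X_j=a\mid X_S=z)$ at $U_B=u$. Let $\pi$ be the law of $X_B$ given $X_S=z$ at $U_B=0$. Then $\pi(x)\ge\kappa^s$ and
$$
f(u)=\frac{\sum_x\pi(x)g(x)\prod_{l\in B}e^{u_l(x_l)}}{\sum_x\pi(x)\prod_{l\in B}e^{u_l(x_l)}},\tag{S8}
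$$
where the denominator is at most $e^{\Lambda s}$.

Draw $u^0$ from the law of $U_B$ given $U_{-B}$. For $i=1,\ldots,s$, obtain $u^i$ from $u^{i-1}$ by redrawing the effect at $l_i$ from its conditional law given all the other effects. Every $u^i$ has the same law as $u^0$. We bound $E\{f(u^s)-f(u^0)\}^2$ in two ways.

*Lower bound.* By (S8), $|f(u^s)-f(u^0)|\ge e^{-\Lambda s}|F|$, where
$$
F=\sum_x\pi(x)\{g(x)-f(u^0)\}\prod_{i=1}^sy_i(x_{l_i})
$$
and $y_i$ is the entrywise exponential of the effect drawn at step $i$. Write $F=\sum_by_s(b)F_b$, where each $F_b$ is determined before step $s$. Assumption 3 gives $E(F^2\mid u^0,\ldots,u^{s-1})\ge\sigma\sum_bF_b^2$. Repeating this for steps $s-1,\ldots,1$ and using (S7), we obtain
$$
E(F^2\mid u^0)\ge\sigma^s\sum_x\pi(x)^2\{g(x)-f(u^0)\}^2\ge\sigma^s\kappa^{2s}(\kappa\vartheta/4)^2.
$$

*Upper bound.* Let $l=l_i$. The probabilities $P_U(X_j=a\mid X_l=b,X_S=z)$, for $b\in\mathcal X$, are the same at $u^{i-1}$ and at $u^i$. By (S1), each is within $\|C_{jl}\|/\kappa$ of $f(u^i)$, where $C_{jl}$ is evaluated at $z$ and $u^i$. Since $f(u^{i-1})$ is a convex combination of these probabilities, it too is within that distance of $f(u^i)$. By the Cauchy–Schwarz inequality,
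$$
E\{f(u^s)-f(u^0)\}^2\le\frac s{\kappa^2}\sum_{l\in B}E\{\|C_{jl}(z,U)\|^2\mid U_{-B}\}.
$$

As $s\le d$, the two bounds give
$$
\sum_{l\in B}E\{\|C_{jl}(z,U)\|^2\mid U_{-B}\}\ge\frac{\sigma^d\kappa^{2d+4}e^{-2\Lambda d}\vartheta^2}{16d}.\tag{S9}
$$

*The weights.* Changing $U_B$ changes any probability under $P_U$ by a factor of at most $e^{4\Lambda d}$. By (S1), changing the value of $X_{S_1}$ changes the probability of a configuration of $X_S$ by a factor of at most $\kappa^{-d}$. So, with $(z_0,U_{-B})$ fixed, the weights in (3) vary by a factor of at most $\kappa^{-4d}e^{16\Lambda d}$. Also, $X_{S_1}$ has at most $q^d$ values, one of which is $z_1$.

It follows that the expectation of $\sum_{l\in B}\|C_{jl}\|^2$ given $(\mathcal A_S,z_0,U_{-B})$ is at least $q^{-d}\kappa^{4d}e^{-16\Lambda d}$ times the right-hand side of (S9). Average over $(z_0,U_{-B})$, and use $q^{-d}\ge\kappa^d$ and $e^{-18\Lambda d}\ge\kappa^{6d}$. This gives
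$$
\sum_{l\in B}J(j,l\mid S)\ge\frac{\sigma^d\kappa^{13d+4}\vartheta^2}{16d}=d\gamma\vartheta^2.
$$
The sum has at most $d$ terms, and the result follows. □

### S5·2. *Proof of Lemma* S2

*Part* (i). Let $G=E\{e(X_j)\mid X_{-j},U\}$. Changing $X_l$ changes the logarithm of each entry of $G$ by at most $\theta_{jl}$, and hence changes $G$ by at most $2\theta_{jl}$ in the $\ell_1$ norm. Under $P_U(\cdot\mid X_S=z)$, the range of $G$ therefore has diameter at most $2d\theta_j(S)$, so that $\mathrm{tr}\{\mathrm{cov}(G)\}\le4d^2\theta_j(S)^2$.

For any vector-valued function $V$ of $X_{-j}$, we have $\mathrm{cov}\{e(X_j),V\}=\mathrm{cov}(G,V)$ under this law. Applying the Cauchy–Schwarz inequality to each row gives
$$
\|\mathrm{cov}\{e(X_j),V\}\|^2\le4d^2\theta_j(S)^2\lambda_{\max}\{\mathrm{cov}(V)\},\tag{S10}
$$
where $\lambda_{\max}$ denotes the largest eigenvalue. For $V=e(X_k)$ this eigenvalue is at most one, which proves (i).

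*Part* (ii). Let $I_k$ indicate that the first four replicates agree at $k$, and let $A=\sum_k\nu_kI_k$. Then $\Phi_\nu(S)=E(A\mid\mathcal A_S)$, and by hypothesis
$$
E(A^2\mid\mathcal A_S)=\sum_k\nu_k\,\mathrm{pr}(I_k=1\mid\mathcal A_S)\,\Phi_\nu(S\cup\{k\})\le\Phi_\nu(S)\{\Phi_\nu(S)+\epsilon\}.
$$
Hence $\mathrm{var}(A\mid\mathcal A_S)\le\epsilon$.

Now condition also on $(z,U)$, and write $P_k(a)=P_U(X_k=a\mid X_S=z)$. Since the four replicates are then independent,
$$
\begin{aligned}
\mathrm{var}(A\mid\mathcal A_S,z,U)&=\sum_{k,l}\nu_k\nu_l\sum_{a,b}\big[\{C_{kl}(a,b)+P_k(a)P_l(b)\}^4-\{P_k(a)P_l(b)\}^4\big]\\
&=\sum_{i=1}^4\binom4i\sum_{k,a}\sum_{l,b}\nu_kP_k(a)^{4-i}\,C_{kl}(a,b)^i\,\nu_lP_l(b)^{4-i},
\end{aligned}
$$
where the terms with $k=l$ are included.

The matrix with entries $C_{kl}(a,b)$, indexed by $(k,a)$ and $(l,b)$, is a covariance matrix. By the Schur product theorem, its entrywise powers are positive semidefinite. Each of the four terms is therefore nonnegative, and we keep only the term $i=2$. We have $C_{kl}=0$ if $k$ or $l$ lies in $S$, and $P_k(a)\ge\kappa$ if $k\notin S$. The law of total variance then gives
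$$
E\Big(\sum_{k,l}\nu_k\nu_l\|C_{kl}\|^2\,\Big|\,\mathcal A_S\Big)\le\kappa^{-4}\epsilon.\tag{S11}
$$

Finally, let $V$ stack the vectors $\nu_k^{1/2}e(X_k)$ for $k\ne j$. The largest eigenvalue of $\mathrm{cov}(V)$ is at most its Frobenius norm, so (S10) yields
$$
\sum_k\nu_k\|C_{jk}\|^2\le4d^2\theta_j(S)^2\Big(\sum_{k,l}\nu_k\nu_l\|C_{kl}\|^2\Big)^{1/2}.
$$
Take expectations given $\mathcal A_S$, and apply Jensen's inequality and (S11). □

### S5·3. *Proof of Lemma* S3

Let $t=\log\{4(p+1)^{T+3}/\alpha\}$, which is at most $C\log(p/\alpha)$. By Hoeffding's inequality, for each $S$ with $|S|\le T+2$,
$$
|\hat Z(S)-Z(S)|\le(t/n)^{1/2}
$$
with probability at least $1-2e^{-t}$.

Fix $j$, $k$ and $S$ with $|S|\le T+1$. Given $U$, each entry of $\bar D_1(z)$ and $\bar D_2(z)$ is an average of $\lfloor R/4\rfloor$ independent variables in $[-1/2,1/2]$. By Lemma S2(i), its conditional mean is at most $2d\theta_j(S)$ in absolute value. Its sub-Gaussian norm is thus at most $C\{\theta_j(S)+R^{-1/2}\}$, both conditionally and unconditionally.

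Since $W$ is a sum of at most $q^{T+3}$ products of two such entries, its sub-exponential norm is at most $C\{\theta_j(S)^2+R^{-1}\}$. Let $\bar W$ be its average over subjects. For $n\ge t$, Bernstein's inequality (Vershynin, 2018, §§ 2.7–2.8) gives
$$
|\bar W-E(W)|\le C\{\theta_j(S)^2+R^{-1}\}(t/n)^{1/2}
$$
with probability at least $1-2e^{-t}$. There are at most $2(p+1)^{T+3}$ inequalities of the two kinds, so they all hold with probability at least $1-\alpha$.

By Hölder's inequality, $Z(S)\ge q^{-3|S|}$. Hence $\hat Z(S)\ge Z(S)/2$ once $n\ge Ct$. Using also $J(j,k\mid S)\le4d^2\theta_j(S)^2$, we obtain, for every $\nu$,
$$
|\hat\Phi_\nu(S)-\Phi_\nu(S)|\le C(t/n)^{1/2},\qquad|\hat J(j,k\mid S)-J(j,k\mid S)|\le C\{\theta_j(S)^2+R^{-1}\}(t/n)^{1/2}.
$$
These imply (S2) when the constant in (5) is large enough. □

When $R=4$, we have $|W|\le1$. Each value of $\hat\Phi_\nu$ or $\hat J$ is then a ratio of two averages of functions bounded by one. If these averages are replaced by answers of tolerance $c\theta^2$, and $\hat\Phi_\nu$ is truncated to $[0,1]$, then (S2) holds for every value that the algorithm computes. The proof of Theorem 1 applies unchanged, which justifies the query bound stated in § 3·3.
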